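\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{defn}{Definition}[section]
\newtheorem{theorem}[defn]{Theorem}
\newtheorem{lemma}[defn]{Lemma}
\newtheorem{prop}[defn]{Proposition}

\newcommand{\QED}{\hspace*{\fill}$\blacksquare$\par\medskip}
\newcommand{\Proof}{\noindent{\it Proof.}\ }
\newcommand{\Rule}[3]{\dfrac{#2}{#3}\,{\scriptstyle #1}}
\newcommand{\To}{\Rightarrow}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\M}{\mathsf M}

\begin{document}

\begin{center}
{\Large A Short Semantic Proof of Cut-Elimination\\[.3em]
for Two-Sorted Modal Hypersequent Calculi}

\vspace{1em}
{\large Claude. Autonomous unpublished manuscript}
\end{center}

\vspace{1em}
{\small\noindent{\bf Abstract.}
Kushida introduced hypersequent calculi with two sorts of sequents for the
fifteen propositional modal logics obtained from {\sf K} with the axioms
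$D,T,4,B,5$. He proved cut-elimination for twelve of them, namely all but
{\sf KB}, {\sf KDB} and {\sf KTB}. We give a short, self-contained proof of
this theorem, for arbitrary end hypersequents. The proof is semantic. One
lemma on maximal unprovable hypersequents and one definition of a Kripke model
serve all twelve calculi. We also verify that cut cannot be eliminated from
the three remaining calculi.\par}

\section{Introduction}

The basic modal logics have a uniform Kripke semantics, but a uniform cut-free
proof theory for them is harder to obtain. The usual remedy is to give
sequents more structure. Kushida \cite{kushida} has proposed a small
amount of such structure. There are two sorts of sequents, a plain one and a
modalized one, read as follows.
\[
\Gamma\to\Delta:\quad \bigwedge\Gamma\supset\bigvee\Delta
\qquad\qquad
\Gamma\To\Delta:\quad \Box\Bigl(\bigwedge\Gamma\supset\bigvee\Delta\Bigr)
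\]
A hypersequent is a disjunction of sequents of both sorts, and the modal
axioms become rules for passing between the sorts.

The main theorem of \cite{kushida} says that cut can be eliminated from the
resulting calculi for
\begin{center}
{\sf K, D, T, K4, KD4, S4}\qquad and\qquad {\sf K5, KD5, K45, KD45, KB5, S5}.
\end{center}
The proof there is by proof transformation. It first puts proofs into normal
forms, and then distinguishes cases according to the logic, the cut formula,
the sort of the cut, and the positions of modal rules above the cut. The case
of {\sf S5} is reduced to cut-elimination for another calculus.

In this paper we prove the same theorem by building a countermodel for every
hypersequent that has no cut-free proof. We enlarge the hypersequent until it
is maximal, and read off from maximality the closure conditions that a model
needs. The main observation concerns Kushida's rule $5_2$, which turns a
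$\to$-sequent into a $\To$-sequent when all other components are
$\To$-sequents. By this rule, a largest component of a maximal unprovable
hypersequent of $\To$-sequents satisfies the same closure conditions as a
$\to$-sequent. So a single lemma gives the worlds for the first six logics,
and gives both the root and the cluster of a Euclidean model for the other
six. We use no normal forms, no induction on cuts, and no earlier completeness
or cut-elimination theorem. Unlike the proof in \cite{kushida}, ours does not
describe a step-by-step rewriting of a given proof.

The general method is classical and goes back to Hintikka and Sch\"utte. For
modal sequent calculi, models made of saturated unprovable sequents appear, for
example, in Avron \cite{avron}, and our accessibility relation is the usual
one for such models. Kashima and Kato \cite{kk} used the method to reprove an
earlier cut-elimination theorem of Kushida, for a calculus of provability
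logic with two kinds of sequents. Lahav \cite{lahav} gave a uniform semantic
proof for a family of one-sorted hypersequent calculi, and our use of maximal
unprovable hypersequents follows that line of work.

For the logics with the axiom $5$, the closest works are the following.
Kuznets and Lellmann \cite{kl} treat {\sf K5} and {\sf KD5} by grafted
hypersequents, which have essentially the same formula reading as Kushida's
hypersequents. They prove cut-elimination syntactically, and cut-free
completeness through prefixed tableaux. Van der Giessen, Jalali and Kuznets
\cite{gjk} treat all six logics by layered sequents, and extract countermodels
from a terminating proof search. The shape of these models and of ours, a root
and a cluster, is known from Nagle and Thomason \cite{nt}. The calculi of
\cite{kl,gjk} differ from Kushida's, and have separate modal rules for the
root and for the cluster. We work directly with Kushida's rules, and need no
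labels, search strategy or translation between calculi.

We recall the calculi in \S 2 and check their soundness in \S 3. The saturation
lemma and the model are in \S 4. In \S 5 we derive cut-elimination, and then
show that it fails for the three excluded calculi. Some remarks follow in
\S 6.

\section{Proof System}

All calculi in this section are those of \cite{kushida}. Formulas are built
from atoms and $\bot$ with $\neg$, $\wedge$ and $\Box$. A {\it sequent} is
$\Gamma\to\Delta$ or $\Gamma\To\Delta$, where $\Gamma,\Delta$ are finite
multisets of formulas. The symbol $\gg$ stands for either turnstile, the same
one throughout a rule. A {\it hypersequent} is a nonempty finite multiset of
sequents, its {\it components}. A superscript, as in $\cH^\To$ or $S^\to$,
gives the turnstile of every component. Side hypersequents in rules may be
empty, and the empty multiset counts as unprovable.

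The calculus $\mathsf K_H$ has the initial sequents $A\gg A$ and $\bot\gg$\,,
and the following rules.

\medskip\noindent$\bullet$ Propositional rules ($i=1,2$):
\begin{gather*}
\Rule{\wedge:l}{\cH\mid A_i,\Gamma\gg\Delta}{\cH\mid A_1\wedge A_2,\Gamma\gg\Delta}
\qquad
\Rule{\wedge:r}{\cH\mid\Gamma\gg\Delta,A\qquad\cH\mid\Gamma\gg\Delta,B}
{\cH\mid\Gamma\gg\Delta,A\wedge B}\\[.6em]
\Rule{\neg:l}{\cH\mid\Gamma\gg\Delta,A}{\cH\mid\neg A,\Gamma\gg\Delta}
\qquad
\Rule{\neg:r}{\cH\mid A,\Gamma\gg\Delta}{\cH\mid\Gamma\gg\Delta,\neg A}
\end{gather*}

\noindent$\bullet$ Structural rules: contraction $ic$ and weakening $iw$ of a
formula on either side of any component, and
\begin{gather*}
\Rule{ew}{\cH}{\cH\mid S}
\qquad
\Rule{merge}{\cH\mid\Gamma\gg\Delta\mid\Pi\gg\Theta}{\cH\mid\Gamma,\Pi\gg\Delta,\Theta}
\qquad
\Rule{split}{\cH\mid\Gamma,\Pi\to\Delta,\Theta}{\cH\mid\Gamma\to\Delta\mid\Pi\to\Theta}\\[.6em]
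\Rule{cut}{\cH\mid\Gamma\gg\Delta,A\qquad\cH\mid A,\Pi\gg\Theta}
{\cH\mid\Gamma,\Pi\gg\Delta,\Theta}
\end{gather*}

\noindent$\bullet$ Modal rules:
\[
\Rule{nec_1}{\cH\mid{\To A}}{\cH\mid{\to\Box A}}
\qquad
\Rule{nec_2}{S^\to}{S^\To}
\qquad
\Rule{K}{\cH\mid A,\Gamma\To\Delta}{\cH\mid{\Box A\to}\mid\Gamma\To\Delta}
\]

The extensions of $\mathsf K_H$ draw on these further rules.
\begin{gather*}
\Rule{D}{\cH\mid{\To}}{\cH\mid{\to}}
\qquad
\Rule{T_1}{\cH\mid A,\Gamma\gg\Delta}{\cH\mid\Box A,\Gamma\gg\Delta}
\qquad
\Rule{T_2}{\cH\mid S^\To}{\cH\mid S^\to}\\[.6em]
\Rule{4_l}{\cH\mid\Box A,\Gamma\To\Delta}{\cH\mid{\Box A\to}\mid\Gamma\To\Delta}
\qquad
\Rule{4_r}{\cH\mid{\To A}}{\cH\mid{\To\Box A}}\\[.6em]
\Rule{5_1}{\cH\mid\Box A,\Gamma\to\Delta}{\cH\mid{\Box A\To}\mid\Gamma\to\Delta}
\qquad
\Rule{5_2}{\cH^\To\mid S^\to}{\cH^\To\mid S^\To}\\[.6em]
\Rule{B_1}{\cH\mid A,\Gamma\to\Delta}{\cH\mid{\Box A\To}\mid\Gamma\to\Delta}
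\qquad
\Rule{B_2}{\cH^\To\mid S^\to}{\cH^\to\mid S^\To}
\qquad
\Rule{B_25}{\cH^\To\mid\cI^\To\mid S^\to}{\cH^\To\mid\cI^\to\mid S^\To}
\end{gather*}
The logics fall into three groups.
\begin{center}
\begin{tabular}{ll}
$\alpha$: & {\sf K}, {\sf D} $=$ {\sf KD}, {\sf T} $=$ {\sf KT}, {\sf K4},
{\sf KD4}, {\sf S4} $=$ {\sf KT4}\\
$\beta$: & {\sf K5}, {\sf KD5}, {\sf K45}, {\sf KD45}, {\sf KB5}, {\sf S5}\\
$\gamma$: & {\sf KB}, {\sf KDB}, {\sf KTB}
\end{tabular}
\end{center}
The calculus $\M_H$ of a logic $\M$ adds to $\mathsf K_H$ the rules for the
axioms in its name: $D$; $T_1,T_2$; $4_l,4_r$; $5_1,5_2$; $B_1,B_2$. There are
two special cases:
\[
\mathsf{S5}_H=\mathsf K_H+T+4+5,\qquad
\mathsf{KB5}_H=\mathsf K_H+5+B_1+B_25 .
\]
We say that $\M$ {\it has} $D$, $T$, $4$, $5$ or $B$ when the corresponding
rules are among those added. Thus {\sf KB5} has $B$ and $5$, but does not have
$4$.

\section{The Relationship to Kripke Models}

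An {\it $\M$-model} is a Kripke model whose relation $R$ is serial if $\M$ has
$D$, reflexive if $\M$ has $T$, transitive if $\M$ has $4$, symmetric if $\M$
has $B$, and Euclidean if $\M$ has $5$. The last condition says that $wRu$ and
$wRv$ imply $uRv$.

A world $w$ {\it refutes} $\Gamma\to\Delta$ if all formulas of $\Gamma$ are
true at $w$ and all formulas of $\Delta$ are false at $w$. It refutes
$\Gamma\To\Delta$ if some successor of $w$, called a {\it witness}, refutes
$\Gamma\to\Delta$. It refutes a hypersequent if it refutes every component.

\begin{lemma}[Soundness]\label{sound}
Let $\M$ be any of the fifteen logics. No world of an $\M$-model refutes a
hypersequent that is provable in $\M_H$, with or without $cut$.
\end{lemma}

\Proof
Initial sequents are never refuted. Suppose that $w$ refutes the lower
hypersequent of a rule. We find a world that refutes an upper hypersequent.

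For $nec_2,5_2,B_2,B_25$, take the witness $v$ of $S^\To$. It refutes $S^\to$.
In a Euclidean model, the witnesses of the other $\To$-components are
successors of $v$, so $v$ refutes these components too. In a symmetric model,
$w$ is a successor of $v$, so $v$ refutes the $\To$-version of every
$\to$-component refuted by $w$. This covers the four rules.

For all other rules, $w$ itself will do. This is immediate for $nec_1$, $K$
and the propositional and structural rules. For $cut$, the truth value of $A$
at $w$, or at the witness, selects the upper hypersequent. For $D$ use
seriality, for $T_1,T_2$ reflexivity, and for $4_l,4_r$ transitivity. For
$B_1$ and $5_1$, let $v$ be the witness of ${\Box A\To}$, so that $\Box A$ is
true at $v$. In a symmetric model, $A$ is then true at $w$. In a Euclidean
model, every successor of $w$ is a successor of $v$, so $\Box A$ is true at
$w$.
\QED

\section{Saturated States and Their Models}

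Let $\M$ be in $\alpha$ or $\beta$. We write $\vdash\cG$ when $\cG$ has a
{\it cut-free} proof in $\M_H$.

Say that $\cG$ is {\it subsumed} by $\cG'$ if each component of $\cG$ is
contained in a component of $\cG'$ with the same turnstile. Here antecedents
and succedents are compared as sets. The following fact is used throughout.

\medskip\noindent
{\bf F1.} If $\vdash\cG$ and $\cG$ is subsumed by $\cG'$, then $\vdash\cG'$.

\medskip\noindent
Indeed, $ic$ and $iw$ turn each component of $\cG$ into a component of $\cG'$,
$merge$ and $ic$ remove repeated components, and $ew$ supplies the missing
ones.

Fix a finite set $\Sigma$ of formulas, closed under subformulas. A {\it cell}
is a pair $s=(s_l,s_r)$ of subsets of $\Sigma$. A {\it state} is a pair
$(s,X)$ of a cell $s$ and a set $X$ of cells. Inclusion and union of cells,
and inclusion of states, are taken coordinatewise. There are only finitely
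many cells and states. We write $s^\gg$ for the sequent $s_l\gg s_r$, and
$X^\To$ for the hypersequent with components $t^\To$, $t\in X$.

The cell $s^\flat$ records what $s$ requires of a successor. Its right side is
empty. Its left side contains, for each $\Box A\in s_l$, the formula $A$, and
also the formula $\Box A$ if $\M$ has $4$.

\begin{defn}\rm
A state $(s,X)$ is {\it saturated} if the following hold.
\begin{enumerate}
\item[(a)] $s_l\cap s_r=\emptyset$ and $\bot\notin s_l$. If $\neg A$ is on one
side of $s$, then $A$ is on the other. If $A\wedge B\in s_l$, then
$A,B\in s_l$. If $A\wedge B\in s_r$, then $A\in s_r$ or $B\in s_r$.
\item[(b)] If $\M$ has $T$, then $s^\flat\subseteq s$.
\item[(c)] If $\Box A\in s_r$, then $(\emptyset,\{A\})\in X$.
\item[(d)] If $t\in X$, then $t\cup s^\flat\in X$.
\item[(e)] If $\M$ has $D$, then $X\neq\emptyset$.
\end{enumerate}
A state is {\it $\gg$-maximal} if it is maximal among the states $(s,X)$ with
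$\nvdash s^\gg\mid X^\To$.
\end{defn}

\begin{lemma}[Saturation]\label{sat}
Every $\to$-maximal state is saturated. If $\M$ is in $\beta$, so is every
$\To$-maximal state.
\end{lemma}

\Proof
Let $(s,X)$ be such a $\gg$-maximal state, and let $\cG$ be $s^\gg\mid X^\To$.
We first note that
\begin{equation}\label{key}
\nvdash\cG\mid s^\to .
\end{equation}
If $\gg$ is $\to$, this hypersequent is subsumed by $\cG$. If $\gg$ is $\To$,
then $s^\to$ is its only $\to$-component. So $5_2$ takes it to
$\cG\mid s^\To$, which is subsumed by $\cG$.

By maximality, $\cG$ becomes cut-free provable when a new formula of $\Sigma$
is added to a side of $s$, or a new cell is added to $X$.

If $s_l$ meets $s_r$ or contains $\bot$, then $\cG$ subsumes an initial
sequent, which is impossible. If another clause of (a) fails, or (b) fails,
add the missing subformula to $s$. For $A\wedge B\in s_r$, do this once for
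each conjunct. The rule for the connective, or $T_1$, followed by $ic$, then
gives $\vdash\cG$, a contradiction.

If (c), (d) or (e) fails, add the missing cell to $X$; for (e), add the empty
cell. We obtain, respectively,
\[
\begin{array}{lll}
\vdash\cG\mid{\To A}, &\text{hence } \vdash\cG\mid{\to\Box A}
  &\text{by } nec_1;\\[.3em]
\vdash\cG\mid(t\cup s^\flat)^\To,
  &\text{hence } \vdash\cG\mid{\Box A_1\to}\mid\cdots\mid{\Box A_n\to}\mid t^\To
  &\text{by } K,\ 4_l;\\[.3em]
\vdash\cG\mid{\To}, &\text{hence } \vdash\cG\mid{\to} &\text{by } D.
\end{array}
\]
In the second line, the formulas of $s^\flat$ outside $t$ are removed one at a
time, so each $\Box A_i$ is in $s_l$, and $4_l$ is needed only if $\M$ has
$4$. In each line the resulting hypersequent is subsumed by $\cG\mid s^\to$.
This contradicts (\ref{key}).
\QED

Let $C$ be a set of cells. A state $(s,X)$ is {\it supported by} $C$ if it is
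saturated and each member of $X$ is contained in a member of $C$.

\begin{lemma}[Model]\label{model}
Let $C\subseteq W$ be sets of cells with $W\neq\emptyset$. Suppose that for
each $s\in W$, some state $(s,X)$ is supported by $C$. Define a Kripke model
on $W$ by
\[
sRu\ \text{ iff }\ u\in C\text{ and }s^\flat\subseteq u,
\qquad\quad p\text{ is true at }s\ \text{ iff }\ p\in s_l .
\]
\begin{enumerate}
\item[\rm(i)] If $s\in W$ and $(s,X)$ is supported by $C$, then $s$ refutes
$s^\to\mid X^\To$.
\item[\rm(ii)] $R$ is serial if $\M$ has $D$, transitive if $\M$ has $4$, and
reflexive if $\M$ has $T$ and $W=C$.
\end{enumerate}
\end{lemma}

\Proof
Let $s\in W$, and let $(s,X)$ be supported by $C$. For $t\in X$, the cell
$t\cup s^\flat$ is in $X$ by (d), so it is contained in a member of $C$.
Therefore
\begin{equation}\label{succ}
\text{each }t\in X\text{ is contained in a successor of }s.
\end{equation}

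(i) We show by induction on formulas, for all $s\in W$ at once, that the
members of $s_l$ are true at $s$ and those of $s_r$ are false at $s$. Atoms,
$\bot$, $\neg$ and $\wedge$ are handled by (a). If $\Box A\in s_l$, then
$A\in u_l$ for every successor $u$, by the definition of $R$. If
$\Box A\in s_r$, then $A\in u_r$ for some successor $u$, by (c) and
(\ref{succ}). This completes the induction. So every $s\in W$ refutes $s^\to$,
and by (\ref{succ}) it also refutes $X^\To$.

(ii) Seriality follows from (e) and (\ref{succ}), and reflexivity from (b). If
$\M$ has $4$ and $sRu$, then each $\Box A\in s_l$ is in $u_l$, so
$s^\flat\subseteq u^\flat$. This gives transitivity.
\QED

\section{Cut-Elimination}

Let $\M$ be in $\alpha$ or $\beta$, and suppose that $\nvdash\cH$. By Lemma
\ref{sound}, cut-elimination follows once we refute $\cH$ in an $\M$-model.
Let $\Sigma$ be the set of subformulas of $\cH$. We first replace $\cH$ by a
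saturated state.

\medskip\noindent
{\bf F2.} There is a saturated state $(s,X)$ such that $\nvdash X^\To$, and
every world refuting $s^\to\mid X^\To$ refutes $\cH$. If $\M$ is in $\beta$,
then moreover $\nvdash s^\to\mid X^\To$.

\medskip\noindent
To see this, regard the components of $\cH$ as cells. Let $s_0$ be the union
of the $\to$-components, and $X_0$ the set of the $\To$-components. If $\cH$
has a $\to$-component, then $\nvdash s_0^\to\mid X_0^\To$, since {\bf F1} and
$split$ lead from this hypersequent to $\cH$. Take for $(s,X)$ a $\to$-maximal
extension of $(s_0,X_0)$, and apply Lemma \ref{sat}. If $\cH$ has no
$\to$-component, take $(s,X)=(s_0,X_0)$. This state is saturated because $s_0$
is empty and $X_0$ is not. Both $X^\To$ and $s^\To\mid X^\To$ are subsumed by
$\cH$, and the last assertion follows by $5_2$.

We keep this state $(s,X)$ in the next two proofs.

\begin{theorem}[Cut-Elimination for $\alpha$]\label{alpha}
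If $\M$ is one of {\sf K}, {\sf D}, {\sf T}, {\sf K4}, {\sf KD4}, {\sf S4},
then every hypersequent provable in $\M_H$ has a cut-free proof in $\M_H$.
\end{theorem}

\Proof
Consider all saturated states $(u,Y)$ with $\nvdash Y^\To$. The state $(s,X)$
is one of them. Let $W=C$ be the set of their first coordinates.

Each such state $(u,Y)$ is supported by $C$. Indeed, let $t\in Y$. Then
$\nvdash t^\to$, since otherwise $nec_2$ and $ew$ would give $\vdash Y^\To$.
So $(t,\emptyset)$ extends to a $\to$-maximal state $(v,Z)$. This state is
saturated by Lemma \ref{sat}, and $\nvdash Z^\To$ by $ew$. Hence
$t\subseteq v\in C$.

Lemma \ref{model} now gives an $\M$-model in which $s$ refutes
$s^\to\mid X^\To$, and therefore $\cH$.
\QED

\begin{theorem}[Cut-Elimination for $\beta$]\label{beta}
If $\M$ is one of {\sf K5}, {\sf KD5}, {\sf K45}, {\sf KD45}, {\sf KB5},
{\sf S5}, then every hypersequent provable in $\M_H$ has a cut-free proof in
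$\M_H$.
\end{theorem}

\Proof
Given a set $Z$ of cells with $\nvdash Z^\To$, choose a maximal set
$Y\supseteq Z$ of cells with $\nvdash Y^\To$. Let $C$ consist of the
$\subseteq$-maximal members of $Y$. We call $C$ a {\it cluster over} $Z$.

\medskip\noindent
{\bf Claim.} For all $u,v\in C$, the state $(u,Y)$ is supported by $C$, and
$u^\flat\subseteq v$.

\medskip\noindent
Since $u\in Y$, we have $\nvdash u^\To\mid Y^\To$. Suppose that $(u',Y')$
extends $(u,Y)$ and $\nvdash u'^{\,\To}\mid Y'^{\,\To}$. Then
$Y'\cup\{u'\}=Y$ by the maximality of $Y$, and so $u'=u$ by the maximality of
$u$. Thus $(u,Y)$ is $\To$-maximal, and it is saturated by Lemma \ref{sat}.
Every member of $Y$ is contained in a member of $C$, so $(u,Y)$ is supported
by $C$. Finally, $v\cup u^\flat\in Y$ by (d), so $u^\flat\subseteq v$ by the
maximality of $v$. The claim is proved.

\medskip
It remains to choose $C$ and $W$ in Lemma \ref{model}.

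\medskip
{\it Case 1.} $\M$ is {\sf K5}, {\sf KD5}, {\sf K45} or {\sf KD45}. Let $C$ be
a cluster over $X$, and let $W=C\cup\{s\}$. Since $X\subseteq Y$, the state
$(s,X)$ is supported by $C$. All successors lie in $C$, and by the claim any
two members of $C$ are related. So $R$ is Euclidean. By Lemma \ref{model} we
have an $\M$-model, and $s$ refutes $\cH$ in it.

\medskip
{\it Case 2.} $\M$ is {\sf S5}, or $\M$ is {\sf KB5} and $X\neq\emptyset$.
Then $\nvdash s^\To\mid X^\To$, for otherwise we would have
$\vdash s^\to\mid X^\To$, contrary to {\bf F2}. For {\sf S5} this step is
$T_2$. For {\sf KB5}, pick $t\in X$. Then $ew$ gives
$X^\To\mid s^\To\mid t^\to$, and $B_25$ gives $X^\To\mid s^\to\mid t^\To$,
which is subsumed by $s^\to\mid X^\To$.

So we may take a cluster $C$ over $X\cup\{s\}$, and put $W=C$. By the claim
$R=W\times W$, so this is an $\M$-model. Choose $u\in C$ containing $s$. Then
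$u$ refutes $u^\to\mid Y^\To$, hence $s^\to\mid X^\To$, hence $\cH$.

\medskip
{\it Case 3.} $\M$ is {\sf KB5} and $X=\emptyset$. Put $C=\emptyset$ and
$W=\{s\}$. The empty relation is symmetric and Euclidean, and $s$ refutes
$\cH$.
\QED

\subsection{The Calculi for {\sf KB}, {\sf KDB} and {\sf KTB}}

Theorems \ref{alpha} and \ref{beta} are the main theorem of \cite{kushida}. We
add a check that the group $\gamma$ has to be excluded. Let $E$ be
$\Box\neg\Box\Box\Box p$. Kushida suggests ${\To E}\mid{\To p}$ as a
counterexample. The final cut in his derivation leaves an empty $\to$-sequent
behind, so we keep that component.

\begin{prop}
If $\M$ is in $\gamma$, then ${\To E}\mid{\To p}\mid{\to}$ is provable in
$\M_H$, but has no cut-free proof.
\end{prop}

\Proof
The derivation is Kushida's. From $\Box p\To\Box p$, the rules $K$ and $B_1$
give ${\Box\Box\Box p\To}\mid{\to}\mid{\To\Box p}$. Next $\neg:r$, $nec_1$ and
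$merge$ give ${\to E}\mid{\To\Box p}$, and $B_2$ gives
${\To E}\mid{\to\Box p}$. From $p\To p$, the rule $K$ gives
${\Box p\to}\mid{\To p}$. Now apply $ew$ to both results and cut on $\Box p$.

Call a hypersequent {\it separated} if each component is ${\To E,\ldots,E}$,
or ${\To p,\ldots,p}$, or an empty sequent of either sort. Suppose that some
separated hypersequent has a cut-free proof, and take a shortest such proof.
It is not an initial sequent. Its last rule is not a propositional rule,
$nec_1$, $K$, $T_1$ or $B_1$, because the lower hypersequents of these rules
are not separated. It is not $ic$, $iw$, $ew$, $merge$, $split$, $D$ or $T_2$,
because the upper hypersequent would again be separated. So it is $nec_2$ or
$B_2$, and the end hypersequent has exactly one $\To$-component. In a model
with one reflexive world, $E$ is equivalent to $\neg p$. So the end
hypersequent is refuted there for a suitable value of $p$, contrary to Lemma
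\ref{sound}.
\QED

\section{Concluding Remarks}

For each of the twelve calculi in $\alpha$ and $\beta$, we have shown that a
hypersequent either has a cut-free proof or is refuted in a finite
$\M$-model. The construction of the model never uses $4_r$, $5_1$ or $B_1$,
and it uses $T_2$ only for {\sf S5}. The argument therefore remains valid when
$\vdash$ denotes provability without these rules. So in these twelve calculi
they can be dropped together with $cut$, except that $T_2$ is kept for
{\sf S5}. For the group $\alpha$, the removal of $T_2$ and $4_r$ was a
preliminary step in \cite{kushida}; here it is a consequence of the proof.

We have considered only propositional logics. Cut-elimination for the
quantified calculi, which is left open in \cite{kushida}, is not addressed
here.

\end{document}
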